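# The local error bound is the weakest stable and topologically invariant constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local error bound (LEB) is a metric estimate at infeasible points. We prove that, for finitely many $\mathcal C^1$ equalities and inequalities in $\mathbb R^n$, it is determined by two non-metric pieces of information: the local topological type of the feasible set with its active constraints marked, and the list of subsystems that satisfy the Mangasarian-Fromovitz condition at the reference point. No regularity is required of the homeomorphisms involved. Conversely, every constraint qualification (CQ) for $\mathcal C^1$ systems that has this invariance and persists at nearby feasible points implies LEB. This gives a valid form of the conjecture of Minchenko and Tarakanov that LEB is the weakest stable CQ, which is false as originally posed. We also characterize LEB by a density and openness property of the feasible set. When the equality gradients are independent, we derive LEB from nearby strictly feasible points and a bound on the dimension of certain sets of degenerate feasible points.

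## 1 Introduction

Let $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ be $\mathcal C^1$ functions. We study the constraints of the problem

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{NLP}$$

whose feasible set is denoted by $\Omega$ and whose residual is $R(x)=(h(x),g(x)_+)$. The *local error bound* (LEB) holds at $x^*\in\Omega$ if, for some $M>0$,

$$d(x,\Omega)\le M\|R(x)\|\quad\text{for all $x$ near $x^*$}. \tag{1}$$

This property, also called metric subregularity or calmness, underlies exact penalization and much of the local analysis of algorithms. It holds for affine constraints [9]. It also holds under the Mangasarian-Fromovitz CQ (MFCQ) [17], the constant rank of the subspace component (CRSC) [2], quasi-normality [15], and directional versions of quasi-normality [3, 4].

A CQ is *stable* if it persists at nearby feasible points. Minchenko and Tarakanov [15] conjectured that every stable CQ implies LEB. For differentiable convex inequalities this follows from a theorem of Li [13]. Andreani, da Rosa and Secchin [1] pointed out that it fails in general, the offending CQ being "Abadie's CQ holds at all nearby feasible points". They did so in a study of *reparametrizations*, which remove constraints or turn inequalities into equalities without changing $\Omega$ locally. They showed that LEB may fail even when such a reparametrization has linearly independent gradients. Their positive results on LEB depend on certain constraints remaining active along $\Omega$ [1, Lemma 3 and Corollary 4].

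These observations raise two questions. How much of the description of $\Omega$ does LEB really depend on? And what must be added to stability in order to single out LEB? We answer both by admitting a different kind of reparametrization, namely an arbitrary homeomorphism between feasible sets that respects active constraints.

**Example 1.** Consider, at the origin of $\mathbb R^3$, the two systems

$$x\ge0,\quad x_3\le x_1x_2\qquad\text{and}\qquad x\ge0,\quad x_3\le x_1^2x_2^2 .$$

They have the same gradients at the origin, where the only positive dependence is between the two bounds on $x_3$. In the second system these bounds are never violated together, so quasi-normality and LEB hold. In the first they are both violated at $(t,-t,-t^2/2)$, so quasi-normality fails. CRSC and the constrained CRSC of [1] also fail, since they would force both bounds to be active on all of $\Omega$ near the origin [1, Theorem 10].

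The map $x\mapsto(\sqrt{x_1},\sqrt{x_2},x_3)$ carries the first feasible set onto the second and preserves active constraints. It is not Lipschitz, and we use it only at feasible points. Nevertheless, its existence is enough to give LEB for the first system.

Our first main result, Theorem 1, is that this always happens. Call two systems of the same size *topologically equivalent* if their feasible sets are locally homeomorphic by a map that preserves active constraints, and the same subsystems satisfy MFCQ at the two reference points. Then LEB holds for both systems or for neither.

Our second main result, Theorem 4, is a converse. If LEB fails, there is an equivalent $\mathcal C^1$ system for which no CQ holds at some feasible points arbitrarily close to the reference point. Hence LEB is the weakest CQ for $\mathcal C^1$ systems that is both stable and topologically invariant. Neither requirement can be dropped.

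The link between these two results is a characterization of LEB at feasible points that involves no constants (Theorem 2). The same analysis yields a nonconvex Slater-type condition, in which convexity is replaced by a dimension count (Theorem 3).

Exact characterizations of LEB for $\mathcal C^1$ inequalities were given by Klatte and Kummer [11] and by Li, Meng and Yang [12, Proposition 3.1]. They compare the sizes of the constraint violations at infeasible points, which topological equivalence does not record. Closer to our approach is the sufficient condition of Henrion and Outrata [8]. It combines Abadie's CQ with MFCQ at $x^*$ for the subsystems that are active at nearby boundary points, and we take from it the idea of pairing nearby active sets with gradients at $x^*$.

Topology has entered the subject in other ways. MFCQ characterizes the persistence of the topological type of a compact feasible set under perturbations [7]. A set of positive reach that is a topological manifold is a $\mathcal C^{1,1}$ manifold (see [14]), but there the metric regularity is a hypothesis. We know of no earlier result asserting the topological invariance of (1).

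Section 2 contains the definitions and the topological facts we quote. Section 3 associates with the constraints a subset of $\mathbb R^n$ whose interior detects LEB. We prove the invariance theorem in section 4, the two criteria at feasible points in section 5, and the converse in section 6. Section 7 closes with open questions.

**Notation:** Norms are Euclidean, or the induced operator norms. $B_\delta(x)$ is an open ball and $C^\circ$ is the polar of $C$. The columns of $\nabla h(x)$ are the gradients of the components of $h$. For $x\in\Omega$ we put $J(x)=\{j\mid g_j(x)=0\}$, and we often use that $J(x)\subseteq J(y)$ for feasible $x$ near $y\in\Omega$. The support of a vector $\mu$ is $\operatorname{supp}\mu$, and $\dim$ denotes topological (covering) dimension.

## 2 Preliminaries

Let $T_\Omega(x)$ be the Bouligand tangent cone at $x\in\Omega$, and let

$$L_\Omega(x)=\{d\mid\nabla h(x)^td=0,\ \nabla g_{J(x)}(x)^td\le0\}.$$

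Abadie's CQ (ACQ) is the equality $T_\Omega(x)=L_\Omega(x)$, and Guignard's CQ (GCQ) is the equality of their polars. For $\mathcal I\subseteq\{1,\dots,m\}$ and $\mathcal J\subseteq J(x^*)$, the subsystem $(\mathcal I,\mathcal J)$ satisfies MFCQ at $x^*$ if

$$\nabla h_{\mathcal I}(x^*)\lambda+\nabla g_{\mathcal J}(x^*)\mu=0,\quad \mu\ge0\qquad\Longrightarrow\qquad(\lambda,\mu)=0 .$$

A *system* is a triple $(h,g,x^*)$ with $h,g$ of class $\mathcal C^1$ and $x^*$ feasible. In view of the Gould-Tolle theorem [6], a *CQ* is a property of systems that implies GCQ at $x^*$. It is *stable* if, whenever it holds for $(h,g,x^*)$, it holds for $(h,g,x)$ for all feasible $x$ near $x^*$. LEB is stable and implies ACQ.

**Definition 1.** Two systems $(h,g,x^*)$ and $(\tilde h,\tilde g,\tilde x^*)$ with the same $n$, $m$ and $p$ are *topologically equivalent* if

1. there is a homeomorphism $\psi$ from a neighbourhood of $x^*$ in $\Omega$ onto a neighbourhood of $\tilde x^*$ in $\tilde\Omega$ such that $\psi(x^*)=\tilde x^*$ and $\tilde J(\psi(x))=J(x)$ for all $x$;
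2. a subsystem $(\mathcal I,\mathcal J)$ of the first system satisfies MFCQ at $x^*$ if and only if the corresponding subsystem of the second does at $\tilde x^*$.

A CQ is *topologically invariant* if it is preserved by this equivalence.

Item 2 concerns a single point. It is automatic when the two systems have the same gradients there.

Inequalities that are inactive at $x^*$ play no role below, so we assume $J(x^*)=\{1,\dots,p\}$. We write

$$c=(h,g),\qquad A=\nabla c(x^*),\qquad \Gamma=\mathbb R^m\times\mathbb R^p_+,$$

and, for $J\subseteq\{1,\dots,p\}$,

$$\Gamma_J=\{(\lambda,\mu)\in\Gamma\mid\operatorname{supp}\mu\subseteq J\},\qquad K_J=A\Gamma_J .$$

Each $K_J$ is a polyhedral cone. The following form of Carathéodory's theorem is standard.

**Lemma 1.** *There is $\kappa>0$ such that every $\nu\in\mathbb R^{m+p}$ admits a vector $\sigma$ with $A\sigma=A\nu$, $\|\sigma\|\le\kappa\|A\nu\|$, and $\sigma_i\nu_i>0$ whenever $\sigma_i\ne0$. In particular, $\sigma\in\Gamma_J$ if $\nu\in\Gamma_J$.*

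*Proof.* The vector $A\nu$ is a nonnegative combination of the vectors $\operatorname{sign}(\nu_i)\nabla c_i(x^*)$ with $\nu_i\neq0$, and hence of a linearly independent subfamily of them. There are only finitely many such subfamilies. □

We fix this $\kappa$ and a ball $B=B_\delta(x^*)$ on which $\|\nabla c(x)-A\|\le1/(4\kappa)$. Thus

$$\|c(x)-c(y)-A^t(x-y)\|\le\frac{\|x-y\|}{4\kappa}\qquad\forall x,y\in B. \tag{2}$$

Let $H^n_c$ denote sheaf cohomology with compact supports and coefficients in $\mathbb Z_2$. An inclusion $V'\subseteq V$ of open subsets of a locally compact metric space induces a map $H^n_c(V')\to H^n_c(V)$. Besides Brouwer's fixed point theorem, we use three classical facts. See [5] for the first two, which are needed only in section 4, and [10, Chapter IV] for the third.

**T1** (Vietoris-Begle). Let $\Phi:X\to Y$ be a proper continuous surjection of locally compact metric spaces, with contractible fibres. For each open $V\subseteq Y$ it induces an isomorphism $H^n_c(V)\to H^n_c(\Phi^{-1}(V))$. These isomorphisms commute with the maps induced by inclusions.

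**T2.** An inclusion of open balls of $\mathbb R^n$ induces an isomorphism $\mathbb Z_2\to\mathbb Z_2$ on $H^n_c$. If $Z$ is a proper, relatively closed subset of such a ball, then $H^n_c(Z)=0$.

**T3.** An open ball of $\mathbb R^k$ cannot be disconnected by a subset of dimension at most $k-2$.

## 3 Frozen normals and the local error bound

For $x\in\Omega\cap B$ put $K(x)=K_{J(x)}$. This cone uses the constraints active at $x$, but their gradients are frozen at $x^*$. Define

$$S=\{x+v\mid x\in\Omega\cap B,\ v\in K(x)\}.$$

The construction is modelled on Minty's parametrization [16] and on Robinson's normal map [18]. The effect of freezing the gradients is that the decomposition $x+v$ is unique without convexity and without any CQ.

**Lemma 2.** *Let $x,y\in B$, and let $\nu$ satisfy $\nu_i\,(c_i(x)-c_i(y))\ge0$ for all $i$. Then*

$$\max\{\|x-y\|,\|A\nu\|\}\le2\|x-y+A\nu\|. \tag{3}$$

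*In particular, for $x,y\in\Omega\cap B$:*

1. *if $v\in K(x)$ and $w\in K(y)$, then $\max\{\|x-y\|,\|v-w\|\}\le2\|(x+v)-(y+w)\|$;*
2. *if $J(x)=J(y)=J$ and $\Pi$ is the orthogonal projection onto $K_J^\perp$, then $\|x-y\|\le2\|\Pi(x-y)\|$.*

*Proof.* Put $u=A\nu$ and take $\sigma$ from Lemma 1. By the sign condition and (2),

$$0\le\sigma^t(c(x)-c(y))\le u^t(x-y)+\tfrac14\|u\|\|x-y\|.$$

Hence $\|x-y+u\|^2\ge\frac34(\|x-y\|^2+\|u\|^2)$, which gives (3).

For item 1, write $v=A\alpha$ and $w=A\beta$ with $\alpha\in\Gamma_{J(x)}$ and $\beta\in\Gamma_{J(y)}$, and take $\nu=\alpha-\beta$. The sign condition is trivial for equalities. For an inequality index $i$, if $\nu_i>0$ then $\alpha_i>0$, so $c_i(x)=0\ge c_i(y)$. The case $\nu_i<0$ is symmetric.

For item 2, write $\Pi(x-y)-(x-y)=A\nu$ with $\nu$ supported on the equalities and on $J$. The corresponding constraints vanish at both points, so (3) applies. □

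By item 1, the formula $\pi(x+v)=x$ defines a 2-Lipschitz map $\pi:S\to\Omega\cap B$, which fixes feasible points. We also have

$$z^k\in S,\quad z^k\to z,\quad \pi(z^k)\to x\in B\qquad\Longrightarrow\qquad z\in S,\quad\pi(z)=x. \tag{4}$$

Indeed, $z^k-\pi(z^k)$ belongs to the closed cone $K(x)$ for large $k$. In particular, $S\cap B_r(x^*)$ is closed in $B_r(x^*)$ when $2r<\delta$.

The next proof combines Brouwer's theorem with the usual multiplier update of augmented Lagrangian methods.

**Lemma 3.** *Let $y\in\Omega\cap B$. Suppose that on an open ball $U\subseteq B$ centred at $y$ we have $d(x,\Omega)\le M\|R(x)\|$ and $\|\nabla c(x)-A\|\le\varepsilon$, where $\varepsilon M<1$. Then $y+K(y)\subseteq\operatorname{int}S$.*

*Proof.* Let $w=A\beta$ with $\beta\in\Gamma_{J(y)}$. Choose $s>0$ so that the closed ball of radius $2s$ about $y$ lies in $U$, and let $Q$ be the closed ball of radius $s$ about $y$. We show that every $z$ with $\|z-y-w\|<s/2$ lies in $S$.

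Write $P_C$ for the projection onto a closed convex set $C$, and put $\alpha_k(x)=P_\Gamma(\beta+kc(x))$ for $k\in\mathbb N$. The map $x\mapsto P_Q(z-A\alpha_k(x))$ has a fixed point $x^k\in Q$. Thus, with $\nu=\alpha_k(x^k)-\beta$,

$$z-y-w=(1+t)(x^k-y)+A\nu$$

for some $t\ge0$, where we may take $t=0$ if $x^k$ is interior to $Q$.

The vector $\nu$ satisfies the sign condition of Lemma 2 for the pair $x^k,y$. Indeed, its components are $kh_i(x^k)$ for the equalities, $\max\{kg_j(x^k),-\beta_{m+j}\}$ for $j\in J(y)$, and $kg_j(x^k)_+$ for $j\notin J(y)$. Applying (3) to $\nu/(1+t)$ gives $\|x^k-y\|<s$. Therefore

$$z=x^k+A\alpha_k(x^k). \tag{5}$$

Pass to a subsequence with $x^k\to x\in Q$. Since $\alpha_k(x^k)/k\to R(x)$, dividing (5) by $k$ gives $AR(x)=0$. Let $\bar x$ be a feasible point nearest to $x$. Then $\bar x\in U$ and $R(x)^tc(\bar x)\le0$, so

$$\|R(x)\|^2=R(x)^tc(x)\le R(x)^t\big(c(x)-c(\bar x)-A^t(x-\bar x)\big)\le\varepsilon M\|R(x)\|^2 .$$

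Hence $x$ is feasible. For large $k$ we then have $\alpha_k(x^k)\in\Gamma_{J(x)}$, and (5) gives $z-x\in K(x)$. □

Define the relatively open subset

$$G=\Omega\cap B\cap\operatorname{int}S$$

of $\Omega$.

**Lemma 4.** *LEB holds at $x^*$ if and only if $x^*\in G$. Moreover, $\pi^{-1}(G)$ is open in $\mathbb R^n$.*

*Proof.* If LEB holds, Lemma 3 applies on a sufficiently small ball about $x^*$, so $x^*\in G$.

Now let $z=x+v\in S\cap B$, with $x=\pi(z)$. Write $v=A\sigma$ with $\sigma\in\Gamma_{J(x)}$ and $\|\sigma\|\le\kappa\|v\|$. Since $\sigma^tc(x)=0$, (2) yields

$$\kappa\|v\|\,\|R(z)\|\ge\sigma^tc(z)=\sigma^t(c(z)-c(x))\ge\tfrac34\|v\|^2 .$$

Thus $d(z,\Omega)\le\|v\|\le2\kappa\|R(z)\|$ on $S\cap B$. This proves LEB when $x^*\in G$.

It also shows that Lemma 3 applies at every $y\in G$, with $M=2\kappa$ and $\varepsilon=1/(4\kappa)$. Hence $\pi^{-1}(G)\subseteq\operatorname{int}S$. Since $\pi$ is continuous, $\pi^{-1}(G)$ is open. □

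## 4 Topological invariance of the local error bound

Suppose first that two equivalent systems have the same matrix $A$. By Lemma 2, the map $x+v\mapsto\psi(x)+v$ is then a local homeomorphism between their sets $S$. Lemma 4 and invariance of domain show that LEB passes from one system to the other.

In general, the cones $K_J$ of the two systems may overlap in different ways. We therefore replace $S$ by a space built from the multipliers of the subsystems that satisfy MFCQ.

**Theorem 1.** *If two $\mathcal C^1$ systems are topologically equivalent, then LEB holds for one of them if and only if it holds for the other.*

*Proof.* *Step 1: the model space.* Choose a maximal set $\mathcal I$ such that the columns of $\nabla h_{\mathcal I}(x^*)$ are linearly independent. Let $\Delta$ be the family of sets $\mathcal J$ such that $(\mathcal I,\mathcal J)$ satisfies MFCQ at $x^*$. It is closed under taking subsets. Define

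$$C=\{(\lambda,\mu)\in\Gamma\mid\operatorname{supp}\lambda\subseteq\mathcal I,\ \operatorname{supp}\mu\in\Delta\},$$

$$X=\{(x,\nu)\mid x\in\Omega\cap B,\ \nu\in C\cap\Gamma_{J(x)}\}.$$

The cone $C$ is closed, and $X$ is closed in $B\times\mathbb R^{m+p}$. So $X$ is locally compact.

By item 2 of Definition 1, the same $\mathcal I$, $\Delta$ and $C$ serve for both systems. By item 1, the map $(x,\nu)\mapsto(\psi(x),\nu)$ is a homeomorphism between neighbourhoods of the base points of their spaces $X$. It remains to express LEB as a topological property of $X$ near $(x^*,0)$.

*Step 2: comparison of $X$ with $S$.* Let $\Phi:X\to S$ be given by $\Phi(x,\nu)=x+A\nu$. Since $A\nu\ne0$ on $C\setminus\{0\}$, there is $\kappa'$ such that $\|\nu\|\le\kappa'\|A\nu\|$ on $C$. Together with the continuity of $\pi$, this shows that $\Phi$ is proper. Together with Lemma 2, it shows that the sets $\Phi^{-1}(S\cap B_r(x^*))$, $r>0$, form a neighbourhood base at $(x^*,0)$.

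We claim that the fibres of $\Phi$ are nonempty and contractible. The fibre over $z$, with $x=\pi(z)$, is $\{x\}\times(P\cap C)$, where

$$P=\{\nu=(\lambda,\mu)\in\Gamma_{J(x)}\mid\operatorname{supp}\lambda\subseteq\mathcal I,\ A\nu=z-x\}.$$

The set $P$ is convex, and it is nonempty by the maximality of $\mathcal I$.

For each $\mathcal J\subseteq J(x)$ with $\mathcal J\notin\Delta$, choose a nonzero $\bar\nu=(\bar\lambda,\bar\mu)\in\Gamma_{\mathcal J}$ such that $\operatorname{supp}\bar\lambda\subseteq\mathcal I$ and $A\bar\nu=0$. Then $\bar\mu\ne0$ and $\operatorname{supp}\bar\mu\notin\Delta$. Consider the continuous map from $P$ to itself

$$(\lambda,\mu)\longmapsto(\lambda,\mu)-\Big(\min_{j\in\operatorname{supp}\bar\mu}\frac{\mu_j}{\bar\mu_j}\Big)(\bar\lambda,\bar\mu).$$

It fixes $P\cap C$ and never enlarges $\operatorname{supp}\mu$. After it has been applied, $\operatorname{supp}\mu$ does not contain $\mathcal J$. The composition of all these maps is therefore a retraction of $P$ onto $P\cap C$. A retract of a nonempty convex set is contractible, which proves the claim.

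*Step 3: a topological test.* Call a locally compact space *solid* at a point if the point has an open neighbourhood $V$ such that $H^n_c(V')\to H^n_c(V)$ is nonzero for every open neighbourhood $V'\subseteq V$ of the point. These maps compose. Hence any open neighbourhood smaller than $V$ has the same property, and it suffices to take $V$ and $V'$ from a neighbourhood base. In particular, solidity is preserved by local homeomorphisms.

By Step 2 and T1, $X$ is solid at $(x^*,0)$ if and only if $S$ is solid at $x^*$. If $x^*\in\operatorname{int}S$, then $S$ is solid at $x^*$ by T2. Otherwise $S\cap B_r(x^*)$ is a proper closed subset of $B_r(x^*)$ for all small $r$, so its group $H^n_c$ vanishes and $S$ is not solid at $x^*$. By Lemma 4, LEB holds if and only if $X$ is solid at $(x^*,0)$. □

ACQ asks that $\Omega$ be tangent to its linearization. If it is instead homeomorphic to its linearization, with the same active constraints, then more is true.

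**Corollary 1.** *Suppose that there is a homeomorphism $\psi$ from a neighbourhood of $0$ in $L_\Omega(x^*)$ onto a neighbourhood of $x^*$ in $\Omega$, with $\psi(0)=x^*$, such that*

$$g_j(\psi(d))=0\iff\nabla g_j(x^*)^td=0\qquad\text{for all } d \text{ and all } j\in J(x^*).$$

*Then LEB holds at $x^*$. In particular, ACQ holds at all nearby feasible points.*

*Proof.* The linearized system satisfies LEB [9] and is topologically equivalent to the given one. □

**Example 2** (Both kinds of information in Definition 1 are needed)**.** The constraints $x\le0$ and $x^3\le0$ satisfy item 1 at the origin, but only the first satisfies LEB. So item 2 cannot be dropped.

Now consider, at $x^*=0\in\mathbb R^2$, the following variant of [1, Example 9]:

$$h(x)=x_1x_2,\qquad g_1(x)=-x_1,\qquad g_2(x)=x_1-x_2^2 . \tag{6}$$

Its feasible set is the line $x_1=0$. At $(t^2,t)$ the distance to $\Omega$ is $t^2$ and the residual has norm $|t|^3$, so LEB fails. The linearized system has the same feasible set and the same gradients at $x^*$, and it satisfies LEB. The difference is that its second inequality is active along the whole line. So the homeomorphism in item 1 must be required to preserve active constraints.

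## 5 Detecting the local error bound at feasible points

The test in the proof of Theorem 1 does not say where a failure of LEB takes place. We now locate it. The relevant points are those at which all active inequalities are implicit equalities of the frozen linearization.

**Definition 2.** A point $y\in\Omega\cap B$ is *balanced* if $K(y)$ is a linear subspace. A balanced point $y$ is *full* if the orthogonal projection $\Pi$ onto $K(y)^\perp$ maps every neighbourhood of $y$ in $\Omega$ onto a neighbourhood of $\Pi y$ in $K(y)^\perp$.

Let $\Lambda_0(x^*)=\{\nu\in\Gamma\mid A\nu=0\}$, which is the recession cone of multipliers studied in [1, section 6]. The cone $K_J$ is a subspace exactly when it contains $-\nabla g_j(x^*)$ for all $j\in J$. Adding the corresponding relations, we see that this happens exactly when $J=\operatorname{supp}\mu$ for some $(\lambda,\mu)\in\Lambda_0(x^*)$.

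Let $F$ be the boundary of $G$ relative to $\Omega\cap B$. Since $G$ is relatively open, $F\cap G=\emptyset$. We call $y\in F$ *minimal* if $J(x)=J(y)$ for all $x\in F$ near $y$. Every open set that meets $F$ contains a minimal point: take a point of the intersection with the fewest active constraints.

**Lemma 5.** *Let $y\in F$ be minimal. Then*

1. *$y$ is balanced;*
2. *every neighbourhood of $y$ in $F$ has dimension at least $n-\dim K(y)-1$;*
3. *if $G$ is dense in a neighbourhood of $y$ in $\Omega$, then $y$ is not full.*

*Proof.* Put $J=J(y)$ and $W=\operatorname{span}K_J$, and let $\Pi$ be the orthogonal projection onto $W^\perp$. Let $Q\subseteq B$ be any closed ball about $y$ so small that $J(x)=J$ on the compact set $F_0=F\cap Q$. The set

$$Z=F_0+K_J=\pi^{-1}(F_0)$$

is closed and contained in $S$.

Let $U_1\subseteq W^\perp$ and $U_2\subseteq W$ be the open balls about $0$ of radii $s$ and $2s$. Put $U=y+U_1+U_2$, with $s$ so small that $U\subseteq Q$ and $\pi(S\cap U)\subseteq Q$.

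The set $O=\pi^{-1}(G)\cap U$ is open by Lemma 4 and is disjoint from $Z$. It is nonempty because $y$ is in the closure of $G$. By (4), every limit of points of $O$ that lies in $U$ belongs to $O\cup Z$. Hence $O$ is open and closed in $U\setminus Z$. It is not all of $U\setminus Z$, since otherwise $U\subseteq S$ and $y\in G$. Therefore

$$U\setminus Z\ \text{ is disconnected}. \tag{7}$$

Consider the slices $T_u=y+u+U_2$ for $u\in U_1$, and put $\Sigma=\Pi(F_0-y)$. If $u\notin\Sigma$, then $T_u$ misses $Z$. If $u\in\Sigma$, item 2 of Lemma 2 shows that there is exactly one $x_u\in F_0$ with $\Pi(x_u-y)=u$, and that $\|x_u-y\|<2s$. In that case

$$x_u\in T_u,\qquad T_u\setminus Z=T_u\setminus(x_u+K_J).$$

Suppose that $K_J$ is not a subspace, and take $e\in K_J$ with $-e\notin K_J$. For $w\notin K_J$, the segment from $w$ to $-e$ misses $K_J$, because $(1-t)w-te\in K_J$ with $0\le t<1$ would imply $w\in K_J$. Given $u\in\Sigma\cap U_1$, scale $e$ so that $x_u-e\in T_u$. Then $T_u\setminus Z$ is star-shaped with respect to $x_u-e$. Thus every slice of the open set $U\setminus Z$ is nonempty and connected. Since its projection onto the connected set $U_1$ is an open map, $U\setminus Z$ is connected. This contradicts (7) and proves item 1.

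Now $K_J=W$, so $U\setminus Z=y+(U_1\setminus\Sigma)+U_2$. By (7), $\Sigma$ disconnects $U_1$, and T3 gives $\dim\Sigma\ge n-\dim W-1$. By item 2 of Lemma 2, $F_0$ is homeomorphic to $\Sigma$. This proves item 2.

For item 3, choose $Q$ so small that $\Omega\cap Q\subseteq G\cup F_0$, and suppose that $y$ is full. Then $T_u$ contains a feasible point for every sufficiently small $u$. If $u\in\Sigma$, then $T_u\subseteq Z$. If $u\notin\Sigma$, this feasible point belongs to $G$, hence to $O$, and so the connected set $T_u\subseteq U\setminus Z$ lies in $O$. In both cases $T_u\subseteq S$. Hence $y\in G$, a contradiction. □

### 5.1 A characterization without constants

**Theorem 2.** *LEB holds at $x^*$ if and only if $x^*$ has an open neighbourhood $Y$ in $\Omega\cap B$ such that the balanced points of $Y$ are dense in $Y$ and are all full.*

*Proof.* Call $y\in\Omega\cap B$ *simple* if $J(\cdot)$ is constant on a neighbourhood of $y$ in $\Omega$. Minimizing the number of active constraints over an open set shows that simple points are dense in $\Omega\cap B$.

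Suppose that LEB holds, and take $Y=G$. Let $y\in G$ be balanced. For $z$ near $y$, the point $x=\pi(z)$ is near $y$, so $z-x\in K(x)\subseteq K(y)$ and $\Pi x=\Pi z$. Thus $y$ is full.

Next let $y\in G$ be simple, and let $d\in\operatorname{span}K(y)$. For small $t>0$, the point $x=\pi(y+td)$ satisfies $J(x)=J(y)$ and $x-y\in\operatorname{span}K(y)$. By item 2 of Lemma 2, $x=y$, so $d\in K(y)$. Thus all simple points of $G$ are balanced, which gives density.

Conversely, let $Y$ have the stated properties. A simple point $y\in Y$ is balanced, by density, and is therefore full. If $Y'\subseteq Y$ is a neighbourhood of $y$ on which $J(\cdot)$ is constant, then $S$ contains $Y'+K(y)$, which is a neighbourhood of $y$ in $\mathbb R^n$. So $y\in G$, and $G$ is dense in $Y$.

If $x^*\notin G$, then $F$ meets $Y$. By Lemma 5, a minimal point of $F\cap Y$ is balanced and not full, contrary to the hypothesis. Hence $x^*\in G$, and LEB holds by Lemma 4. □

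### 5.2 A Slater condition for nonconvex constraints

Item 2 of Lemma 5 says that $F$ cannot be small unless it is empty. So LEB can be proved by counting dimensions.

**Theorem 3.** *Suppose that the columns of $\nabla h(x^*)$ are linearly independent, and that $x^*$ is a limit of points with $h(x)=0$ and $g(x)<0$. Suppose also that there is $\eta>0$ such that, for every nonzero $(\lambda,\mu)\in\Lambda_0(x^*)$ and $J=\operatorname{supp}\mu$, the set*

$$\Omega_J=\{x\in\Omega\cap B_\eta(x^*)\mid J(x)=J\}$$

*is empty or satisfies*

$$\dim\Omega_J\le n-\operatorname{rank}\,[\,\nabla h(x^*)\ \ \nabla g_J(x^*)\,]-2. \tag{8}$$

*Then LEB holds at $x^*$.*

*Proof.* Let $y\in\Omega$ be close to $x^*$, with $J(y)=\emptyset$. The matrix $\nabla h(y)^t\nabla h(x^*)$ is nonsingular, so the map

$$(x,\lambda)\mapsto(x+\nabla h(x^*)\lambda,\ h(x))$$

is a local diffeomorphism at $(y,0)$. Hence every $z$ near $y$ has the form $x+\nabla h(x^*)\lambda$ with $x\in\Omega\cap B$. That is, $y\in G$. It follows that $x^*$ is in the closure of $G$.

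If LEB fails, then $x^*\in F$, and there are minimal points $y\in F$ arbitrarily close to $x^*$. For such a point, $J=J(y)$ is nonempty because $y\notin G$. By Lemma 5, $J=\operatorname{supp}\mu$ for a nonzero $(\lambda,\mu)\in\Lambda_0(x^*)$, and $\dim\Omega_J\ge n-\dim K_J-1$. This contradicts (8). □

Only points whose active set is exactly $\operatorname{supp}\mu$ are counted. In the first system of Example 1 these would satisfy $0=x_3=x_1x_2$ with $x_1,x_2>0$. There are no such points, so LEB holds.

The number 2 in (8) cannot be replaced by 1. For the system $0\le x_1\le x_2^3$ at $0\in\mathbb R^n$, the rank is 1 and $\dim\Omega_{\{1,2\}}=n-2$, but even GCQ fails.

## 6 The weakest stable and topologically invariant CQ

By Theorem 2, LEB can fail for two reasons. We show that each of them can be turned into a failure of GCQ by a small local modification that preserves the topological type. Primes refer to the modified constraints.

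**Lemma 6.** *Suppose that LEB fails at $x^*$ and that GCQ holds on a feasible neighbourhood of $x^*$. Then every neighbourhood of $x^*$ contains a feasible point $y\ne x^*$ with the following property. For all small $\rho>0$ there are $\mathcal C^1$ constraints $c'=(h',g')$ and a homeomorphism $\Theta$ of $\mathbb R^n$ such that*

1. *$c'=c$ and $\Theta$ is the identity outside a compact subset of $B_\rho(y)$;*
2. *$\Theta(y)=y$, $\Theta(\Omega')=\Omega$, and $J'(x)=J(\Theta(x))$ for $x\in\Omega'$;*
3. *GCQ fails at $y$ for $c'$;*
4. *$\sup_x\|\nabla c'(x)-\nabla c(x)\|\le C_0\|\nabla c(y)-A\|+o(1)$ as $\rho\to0$, where $C_0$ depends only on $n$.*

*Proof.* Fix a smooth radial function $\chi:\mathbb R^n\to[0,1]$ that is nonincreasing along rays, equals 1 only at the origin, and vanishes outside $B_{1/2}(0)$. Fix also a smooth $\zeta:\mathbb R^n\to[0,1]$ that equals 1 on $B_{1/2}(0)$ and has compact support in $B_1(0)$. Once $y$ is chosen, we write $\chi_\rho(x)=\chi((x-y)/\rho)$ and $\zeta_\rho(x)=\zeta((x-y)/\rho)$.

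Let $V\subseteq B$ be an open neighbourhood of $x^*$. We may assume that GCQ holds on $\Omega\cap V$, and that no family of constraint gradients has smaller rank at a point of $V$ than at $x^*$. By Theorem 2, one of the following cases occurs.

*Case 1. Some balanced point $y^0\in\Omega\cap V$ is not full.*

Put $J=J(y^0)$ and $W=K_J$, and let $\Pi$ be the orthogonal projection onto $W^\perp$. Choose a closed ball $Q\subseteq V$ about $y^0$, of radius $s$, such that the inequalities outside $J$ are strict on $Q$ and $\Pi(\Omega\cap Q)$ is not a neighbourhood of $\Pi y^0$. Applying item 1 of Lemma 2 with $v=0$ and $w=(I-\Pi)(x-y^0)\in K(y^0)$, we get

$$\|x-y^0\|\le2\|\Pi(x-y^0)\|\qquad\forall x\in\Omega\cap Q. \tag{9}$$

Take $u\in W^\perp\setminus\Pi(\Omega\cap Q)$ with $\|u-\Pi y^0\|<s/4$, and let $y$ minimize $\|\Pi x-u\|$ over $x\in\Omega\cap Q$. Then $\|\Pi(y-y^0)\|<s/2$, so $y$ is interior to $Q$ by (9). The vector $e=u-\Pi y\in W^\perp$ is nonzero, and minimality gives

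$$2e^t(x-y)\le\|\Pi(x-y)\|^2\qquad\forall x\in\Omega\cap Q. \tag{10}$$

In particular, $e\in T_\Omega(y)^\circ$. If $y=x^*$, then $J=\{1,\dots,p\}$ and $e\in L_\Omega(x^*)$, which contradicts GCQ at $x^*$. Thus $y\neq x^*$.

For $B_\rho(y)\subseteq Q$ define

$$\Theta(x)=x-\chi_\rho(x)\,\Pi(x-y).$$

On each ray $\{y+w+td\mid t\ge0\}$, with $w\in W$ and $d\in W^\perp$ a unit vector, $\Theta$ acts by $t\mapsto t\,(1-\chi_\rho(y+w+td))$. This is a strictly increasing bijection of $[0,\infty)$. So $\Theta$ is a continuous bijection equal to the identity outside a compact set, and hence a homeomorphism.

Set $h'=h\circ\Theta$ and $g'_J=g_J\circ\Theta$, and leave the other inequalities unchanged. Items 1 and 2 follow.

Since $D\Theta(y)=I-\Pi$, we have $e\in L_{\Omega'}(y)$. Let $x\in\Omega'\setminus\{y\}$ be near $y$, and put $\theta=1-\chi_\rho(x)\in(0,1]$. Applying (10) to $\Theta(x)$ gives $2\theta\, e^t(x-y)\le\theta^2\|x-y\|^2$. Thus $2e^t(x-y)\le\|x-y\|^2$, and $e\in T_{\Omega'}(y)^\circ$. A nonzero element of $L_{\Omega'}(y)$ cannot lie in $L_{\Omega'}(y)^\circ$, so item 3 holds.

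The matrix $D\Theta-I$ has range in $W^\perp$ and is bounded independently of $y$ and $\rho$. For each modified constraint we have $\nabla c_i(x^*)\in W$, and so

$$\nabla c_i'(x)-\nabla c_i(x^*)=D\Theta(x)^t\big(\nabla c_i(\Theta(x))-\nabla c_i(x^*)\big).$$

This gives item 4.

*Case 2. Some nonempty open subset $Y$ of $\Omega\cap V$ contains no balanced point.*

After shrinking $Y$, we may assume that $J(x)=J$ is constant on it. Write $b=(h,g_J)$ and $D=\{0\}^m\times\mathbb R_-^{J}$. Since $b$ vanishes on $Y$, we have $T_\Omega(x)\subseteq\ker\nabla b(x)^t$ for $x\in Y$. By GCQ,

$$L_\Omega(x)=\ker\nabla b(x)^t\qquad\forall x\in Y. \tag{11}$$

Choose $y\in Y$ at which the rank $\ell$ of $\nabla b$ is largest. We have $y\ne x^*$, since otherwise $K_J=L_\Omega(x^*)^\circ$ would be a subspace by (11).

Select $\ell$ components of $b$ with independent gradients at $y$. Near $y$, their zero set is a $\mathcal C^1$ manifold $\mathcal M$ containing $\Omega$. By (11) and the choice of $y$, its tangent space at each nearby feasible point $x$ is $L_\Omega(x)$.

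We claim that $\Omega=\mathcal M$ near $y$. Otherwise there are points $z\in\mathcal M\setminus\Omega$ arbitrarily close to $y$. If $x$ is a feasible point nearest to $z$, then GCQ gives

$$0\ne z-x\in T_\Omega(x)^\circ=(T_x\mathcal M)^\perp .$$

This is impossible for $z$ close to $y$, because short chords of a $\mathcal C^1$ manifold are almost tangent to it.

Put $T=T_y\mathcal M$ and $N=T^\perp$. Locally $\mathcal M=\{y+u+\varphi(u)\mid u\in T\}$, where $\varphi$ is $\mathcal C^1$, takes values in $N$, and has $\varphi(0)=0$ and $D\varphi(0)=0$. Define

$$w(x)=P_N(x-y)-\varphi(P_T(x-y)),\qquad E_\theta=\big((1-\theta)\nabla b(y)+\theta\nabla b(x^*)\big)^t\big|_N$$

for $\theta\in[0,1]$. Near $y$ we have $\mathcal M=\{w=0\}$ and $x-w(x)\in\mathcal M$. Also $Dw(y)=P_N$.

Write $b(x)=E_0w(x)+a(x)$. The $\mathcal C^1$ function $a$ vanishes on $\mathcal M$, and $Da(y)=0$. Therefore, uniformly on $B_\rho(y)$ as $\rho\to0$,

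$$\|Da(x)\|=o(1),\qquad\|a(x)\|\le o(1)\,\|w(x)\|. \tag{12}$$

Call $\theta$ *degenerate* if $E_\theta d\in D$ for some nonzero $d\in N$. The degenerate values form a closed set, which does not contain 0 by (11).

We claim that it contains 1. This is clear if $E_1$ is not injective. If $E_1$ is injective, its rank is $\ell\ge\operatorname{rank}\nabla b(x^*)$, so its range is that of $\nabla b(x^*)^t$. Since $K_J$ is not a subspace, there is $d\in K_J^\circ\setminus K_J^\perp$. Then $\nabla b(x^*)^td$ is a nonzero element of $D$ in the range of $E_1$, which proves the claim.

Let $\tau\in(0,1]$ be the least degenerate value. On $B_\rho(y)$ replace $b$ by

$$b'(x)=E_{\tau\chi_\rho(x)}\,w(x)+(1-\zeta_\rho(x))\,a(x).$$

Leave the other inequalities, which are strict on this ball for small $\rho$, unchanged, and let $\Theta$ be the identity. Item 1 is clear.

The function $b'$ vanishes on $\mathcal M\cap B_\rho(y)$. Let $x\in B_\rho(y)\setminus\mathcal M$. If $\|x-y\|<\rho/2$, then $b'(x)=E_\theta w(x)$ with $\theta<\tau$, so $b'(x)\notin D$. Otherwise $\chi_\rho(x)=0$. Since 0 is not degenerate, there is $\gamma>0$ such that $d(E_0w,D)\ge\gamma\|w\|$ on $N$, and (12) again gives $b'(x)\notin D$ for small $\rho$. Thus the feasible set and the active sets are unchanged, which is item 2.

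We have $Db'(y)=E_\tau P_N$. As $\tau$ is degenerate, $L_{\Omega'}(y)$ contains a nonzero vector of $N=T_{\Omega'}(y)^\circ$. This proves item 3.

Finally,

$$b'-b=\tau\chi_\rho\,(E_1-E_0)w-\zeta_\rho\,a .$$

For small $\rho$ we have $\|w\|\le2\rho$ and $\|Dw\|\le2$ on $B_\rho(y)$, while the derivatives of the cutoff functions are $O(1/\rho)$. Since $\|E_1-E_0\|\le\|\nabla c(y)-A\|$, item 4 follows from (12). □

**Theorem 4.** *A $\mathcal C^1$ system satisfies LEB if and only if every $\mathcal C^1$ system topologically equivalent to it satisfies GCQ on a feasible neighbourhood of its reference point.*

*Consequently, LEB is a stable and topologically invariant CQ, and it is implied by every stable and topologically invariant CQ for $\mathcal C^1$ systems.*

*Proof.* If LEB holds, then by Theorem 1 it holds for every equivalent system. Since LEB is stable, each of these systems satisfies GCQ on a feasible neighbourhood.

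Suppose that LEB fails. If GCQ holds on no feasible neighbourhood of $x^*$, the given system is itself the required one. Otherwise, use Lemma 6 to choose feasible points $y^k\ne x^*$ with

$$\|y^{k+1}-x^*\|<\tfrac13\|y^k-x^*\|.$$

Choose radii $\rho_k<\frac12\|y^k-x^*\|$ and corresponding modifications $c^k$, $\Theta_k$. The balls $B_{\rho_k}(y^k)$ are pairwise disjoint, avoid $x^*$, and accumulate only at $x^*$. Since $\nabla c(y^k)\to A$, item 4 allows us to take the radii so small that $\sup\|\nabla c^k-\nabla c\|\to0$.

The functions $c^k-c$ have disjoint supports and tend to zero in the $\mathcal C^1$ norm. Hence

$$\tilde c=c+\sum_k(c^k-c)$$

is $\mathcal C^1$, with $\tilde c(x^*)=c(x^*)$ and $\nabla\tilde c(x^*)=A$.

Let $\Theta$ equal $\Theta_k$ on the $k$-th ball and the identity elsewhere. Each $\Theta_k$ maps its ball onto itself, and the balls shrink to $x^*$. So $\Theta$ is a homeomorphism that fixes $x^*$. It maps $\tilde\Omega$ onto $\Omega$ and preserves active constraints. Thus $\tilde c$ is topologically equivalent to $c$ at $x^*$, and GCQ fails for $\tilde c$ at every $y^k$. This proves the first statement.

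LEB is stable, and it is invariant by Theorem 1. Let $\mathcal A$ be any stable and topologically invariant CQ that holds for a given system. By invariance, $\mathcal A$ holds for every equivalent system. By stability, each of these satisfies $\mathcal A$, and hence GCQ, on a feasible neighbourhood. The first statement now gives LEB. □

**Example 3** (Neither stability nor invariance suffices alone)**.** Consider again system (6), for which LEB fails at the origin.

At every feasible point, both the tangent cone and the linearized cone are the line $d_1=0$. So the stable CQ of [1], "ACQ holds on a feasible neighbourhood", is satisfied. Hence stability alone does not imply LEB.

The property "every topologically equivalent system satisfies GCQ at its reference point" is a topologically invariant CQ. We check that (6) has it. In an equivalent system, item 2 of Definition 1 forces $\nabla\tilde h(\tilde x^*)=0$, and it forces the two inequality gradients to be nonzero and to point in opposite directions. So the linearized cone is the tangent line of the $\mathcal C^1$ curve $\tilde g_1=0$. By item 1, $\psi$ maps an open segment continuously and injectively into this curve, and therefore covers a neighbourhood of $\tilde x^*$ in it. Thus ACQ holds at $\tilde x^*$. Hence invariance alone does not imply LEB.

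In agreement with Theorem 4, replacing $h$ by $x_1^2$ gives an equivalent system for which GCQ fails at every feasible point except the origin.

**Remark 1.** The idea of refuting the Minchenko-Tarakanov conjecture by the first CQ of Example 3 is due to [1]. We use (6) in place of Example 10 of the January 2025 version of that paper, because in that example GCQ fails at the feasible points $(x_1,0,0)$ with $x_1<0$. The conclusion drawn there is correct, as (6) shows.

## 7 Conclusions

For finite $\mathcal C^1$ systems in a fixed number of variables, LEB depends only on the local topology of the feasible set with its active constraints marked, and on the subsystems that satisfy MFCQ at the reference point. This invariance is what separates LEB from the weaker stable CQs. It also enlarges every sufficient condition for LEB, since the condition need only be verified for one topologically equivalent system.

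Two questions are left open. The systems constructed in Theorem 4 are only $\mathcal C^1$, and we do not know whether that theorem remains true when all systems are required to be $\mathcal C^\infty$ or analytic. Also, Lemmas 1 and 2 use the polyhedral structure of (NLP). We do not know whether Theorem 1 has a counterpart for second-order cone or semidefinite constraints.
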